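\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Proof}{\par\noindent\emph{Proof:}\ }
\newcommand{\Endproof}{\hfill$\square$\par}
\title{Sharp Finite-Horizon Noise Limits for Bounded Scalar Stabilization Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
How close to its noise ceiling can a stabilization experiment of length $T$ come? We settle the rate for scalar plants $x_{k+1}=ax_k+bu_k+w_k$ started at rest, with exact states, energy-bounded disturbances, and bounded predetermined inputs chosen with plant knowledge. One gain must stabilize all consistent models. The best relative gap to the ceiling has order $1/T$ when $|a|<1/2$ or $|a|>2$, and order $1/T^2$ when $|a|=1$. We find the leading constants. At all other drifts the gap is exponentially small, and outside a set of Hausdorff dimension zero it decays no faster than exponentially. The gap never vanishes for $|a|\le1$. For a countable dense subset of $1<|a|\le2$, however, a single finite experiment tolerates every noise level below the ceiling. At $a=\pm2$, two samples are enough.
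\end{abstract}

\section{Introduction}
A noise ceiling says what an experiment can achieve when time is free. It does not say whether one more digit of that performance costs a few extra samples or a tenfold longer record. This letter shows that both happen for scalar plants and locates the transitions.

We work in the informativity framework \cite{informativity}, where a controller must serve every model that explains the data. Exact tests for quadratic stabilization from a given noisy record are known \cite{slemma}. Input design under bounded disturbances goes back at least to \cite{tse}. Recent work treats universal inputs for set-membership identification \cite{shakouri} and online improvement of a data-quality measure \cite{wang}.

The closest results are due to Peregudin and Dinh. In \cite{pd} they determine the scalar ceiling for a common gain and show that the length-$T$ thresholds converge to it. They give no rate, and they list finite-horizon bounds as future work. In \cite{pd2} they prove, under spectral assumptions, that the shortest universal experiments retain a fixed fraction of an oracle's tolerance. They also find the order of the duration that slowly actuated plants need for a fixed fraction. Neither paper determines the duration as the fraction tends to one.

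We do so for the scalar benchmark of \cite{pd}, with lower bounds valid for all bounded predetermined inputs and constructions that match them. The energy estimate of \cite[Lemma~2]{pd} loses a constant at the ends of the record, which suggests a gap of order $1/T$. That loss is unavoidable for $|a|<1/2$ and $|a|>2$, and we compute its limit. Between these values it can be removed. The reason is the classical fact that a signed sum $\sum_j\pm r^j$, with $0\le r<1$, can vanish only when $r\ge1/2$, and that suitable signs then exist. We also study when the gap is exactly zero, which turns out to be an arithmetic question.

From \cite{pd} we take a separation test, a binary power measure, and the ideas of proportional disturbances and dual certificates. Signed expansions belong to the theory of noninteger bases \cite{renyi,komornik}, and appear in reachability with finitely many input values \cite{chitour}. One construction uses decoupling of quadratic forms, a standard probabilistic device; see, for example, \cite{ctv}.

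\section{Problem and Finite-Horizon Limits}
The plant is
\[
x_{k+1}=ax_k+bu_k+w_k,\qquad x_0=0,\quad b\ne0.
\]
An input $u_0,\ldots,u_{T-1}$ with $|u_k|\le\bar u$ is fixed in advance and may depend on $(a,b)$. States are recorded exactly, and $\norm w_2\le\eps\sqrt T$. A real pair $(\alpha,\beta)$ is \emph{consistent} if
\[
\sum_{k=0}^{T-1}(x_{k+1}-\alpha x_k-\beta u_k)^2\le\eps^2T.
\]
The input is \emph{successful} if each admissible disturbance produces a record for which some $K$ gives $|\alpha+\beta K|<1$ for all consistent pairs. In one dimension this is equivalent to a common quadratic certificate.

Let $\eps(T)$ be the supremum of the noise levels with a successful input of length $T$, or zero if there are none. By \cite[Theorem~1]{pd},
\[
\sup_T\eps(T)=\lim_{T\to\infty}\eps(T)
=\eps^\star:=\frac{|b|\bar u}{1+\max\{1,|a|\}}.
\]
Define the \emph{loss} $\Lambda_T\in[0,T]$ by
\begin{equation}
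\eps(T)=\eps^\star\sqrt{1-\Lambda_T/T}.
\label{eq:loss}
\end{equation}
One may read $\Lambda_T$ as the number of samples wasted by the best experiment. Put $r=\min\{|a|,1/|a|\}$, with $r=0$ at $a=0$. For $r<1$, set
\[
p_r=\frac{\max\{1-2r,0\}}{1-r},\qquad \Delta=(1-r^2)p_r^2 .
\]
For $|a|<1/2$, also set $\theta=(3-a^2)/(4-2a^2)$.

\begin{theorem}[Sharp finite-horizon limits]
\label{thm:main}
Fix $a\in\R$, $b\ne0$, and $\bar u>0$. There is $c=c(a)>0$ such that, as $T\to\infty$ through all integers,
\[
\Lambda_T=\begin{cases}
\theta\Delta+o(1),&|a|<1/2,\\
O(e^{-cT}),&1/2\le|a|\le2,\ |a|\ne1,\\
(3+o(1))/(2T),&|a|=1,\\
\Delta+O(e^{-cT}),&|a|>2.
\end{cases}
\]
\end{theorem}

For instance, the relative gap $1-\eps(T)/\eps^\star$ is asymptotic to $3/(8T)$ at $a=0$ and to $3/(4T^2)$ at $a=1$. For $|a|>2$, the threshold itself is determined up to an exponentially small error, with
\[
\Delta=\frac{(|a|+1)(|a|-2)^2}{a^2(|a|-1)}.
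\]
Section~\ref{sec:arith} gives lower bounds in the exponential regime and converts the results into experiment lengths.

\emph{Proof outline.} An exact failure test lets the disturbance exploit the last few inputs. It gains unless a signed geometric sum of those inputs is small. For achievability, we reduce robustness against all disturbances to two numbers: this terminal sum and one input--state correlation. Greedy signs control the first. For unstable plants, a free parameter in the certificate absorbs the second. For stable plants, we tune it to exponential accuracy using signs alone. Unit drift requires a separate scaling argument.

\section{Terminal Effects and Impossibility}
Scale states and disturbances by $|b|\bar u$, so that
\[
x_{k+1}=ax_k+q_k+v_k,\qquad |q_k|\le1 .
\]
Multiplying $x_k$ by $(-1)^k$ and $q_k,v_k$ by $(-1)^{k+1}$ changes the sign of $a$ and preserves the problem. We therefore assume $a\ge0$ and write
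\[
M=\max\{1,a\},\qquad m=M/(1+M),\qquad f=q+v.
\]
Let $x=(x_0,\ldots,x_{T-1})$ and $y=(x_1,\ldots,x_T)$. Then $x=Sy$, where $S$ delays by one sample and inserts a zero. Unmarked norms are Euclidean, and constants may depend on $a$. Since $\norm y^2=\norm x^2+x_T^2$,
\begin{equation}
\norm{x-\lambda y}^2=\norm{y-\lambda x}^2-(1-\lambda^2)x_T^2.
\label{eq:swap}
\end{equation}

The response to $q$ of a noiseless plant with drift $\lambda$ is $z(\lambda)=Z_\lambda q$, where $Z_\lambda=S(I-\lambda S)^{-1}$. We use the polynomials
\begin{gather*}
P(\lambda)=\sum_kq_k\lambda^{T-1-k},\qquad A(\lambda)=\sum_kq_k\lambda^k,\\
R(\lambda)=\inner q{z(\lambda)}=\sum_{i<k}q_iq_k\lambda^{k-i-1}.
\end{gather*}
Thus $P(\lambda)$ is the terminal state of that response. An input is \emph{binary} if all $q_k=\pm1$.

\begin{lemma}[An exact failure test]
\label{lem:test}
Let $\norm v\le d$ and $\rho=\operatorname{dist}(y,\operatorname{span}\{x,q\})$. The pairs with $\norm{y-\alpha x-\beta q}\le d$ have no common gain if and only if, for some $|\lambda|\le1$,
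\begin{equation}
\norm{x-\lambda y}^2+(1-\lambda^2)\rho^2\le d^2.
\label{eq:test}
\end{equation}
\end{lemma}
\Proof The case $\rho=0$ is \cite[Lemma~1]{pd}, whose proof applies to arbitrary vectors $x,y,q$. In general, replace $y$ by its projection $\hat y$ on the span and $d^2$ by $d^2-\rho^2$. This leaves the set of pairs unchanged. Finally, $\norm{x-\lambda\hat y}^2=\norm{x-\lambda y}^2-\lambda^2\rho^2$. \Endproof

Call $(v,\lambda)$ an \emph{attack of size $d$} if $\norm v\le d$, $|\lambda|\le1$, and \eqref{eq:test} holds. With $d(q)$ the infimum of attack sizes,
\[
\Lambda_T=\inf_q\Lambda(q),\qquad \Lambda(q):=T-(1+M)^2d(q)^2.
\]

\begin{lemma}[Proportional disturbances]
\label{lem:prop}
Let $\xi=z(a)$, $\eta=a\xi+q$, $Q=\norm q$, and $U=\min_{|\lambda|\le1}\norm{\xi-\lambda\eta}$. Then
\begin{equation}
\Lambda(q)\ge T-Q^2+m(Q^2-M^2U^2).
\label{eq:prop}
\end{equation}
For $q\ne0$, the quantity $Q^2-M^2U^2$ equals
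\[
\begin{cases}
(1-a^2)P(a)^2+(R(a)-aP(a)^2)^2/\norm\eta^2,&a<1,\\
(Q^2+aR(a))^2/\norm\eta^2,&a\ge1.
\end{cases}
\]
\end{lemma}
\Proof The case $q=0$ is trivial. Otherwise $v=-Uq/(Q+U)$ has $\rho=0$ and gives an attack of size $QU/(Q+U)$. Multiplied by $1+M$, this size is the harmonic mean of $Q$ and $MU$ with weights $1-m$ and $m$. Bounding it by the quadratic mean gives \eqref{eq:prop}.

Since $\norm\xi\le\norm\eta$, the unconstrained minimizer defining $U$ lies in $[-1,1]$. Hence
\[
U^2=\norm{\xi-r\eta}^2-\inner{\xi-r\eta}\eta^2/\norm\eta^2 .
\]
For $a<1$, use \eqref{eq:swap} and $\norm\eta^2=\norm\xi^2+P(a)^2$. For $a\ge1$, use $\xi-r\eta=-rq$. \Endproof

We now prove the lower bounds in Theorem~\ref{thm:main}. All remainders are uniform over inputs.

\emph{Unit drift.} Take $\lambda=1-t$ with $t=6/T^2$, and write $P=P(1)$. Then
\[
U^2\le\norm{q-t\eta}^2=(1-t)Q^2-tP^2+t^2\norm\eta^2.
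\]
The $k$th noiseless state has modulus at most $\min\{k,T-k\}+|P|$. Therefore
\[
\norm\eta^2\le T^3/12+O(T)+T^2|P|/2+TP^2.
\]
For $T\ge12$, the terms in $P$ contribute at most $t(3|P|-P^2/2)=O(T^{-2})$ to $U^2$. Thus $U^2\le T-3/T+O(T^{-2})$, and \eqref{eq:prop} gives $\Lambda_T\ge3/(2T)-O(T^{-2})$.

For the other drifts, put
\[
\ell_\lambda=(\lambda^{T-1-k})_{k=0}^{T-1},\qquad
\varphi=\ell_r/\norm{\ell_r},\qquad \nu=\inner q\varphi .
\]
Then $\nu=P(r)/\norm{\ell_r}=O(1)$. Binary inputs satisfy $|P(r)|\ge p_r$ by the triangle inequality, and hence $\nu^2\ge\Delta$. For $0\le\vartheta\le1$, the function $\norm q^2-\vartheta\nu^2$ is convex in $q$, so it is maximized at a binary input. Every admissible input therefore obeys
\begin{equation}
\norm q^2-\vartheta\nu^2\le T-\vartheta\Delta.
\label{eq:vertex}
\end{equation}

\emph{Drift $a<1/2$.} By Lemma~\ref{lem:prop}, we may assume $\norm q^2\ge T/2$. Direct minimization gives
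\begin{equation}
\min_s\{2s^2-(\nu/2+s)^2+(1-a^2)s^2\}=-\theta\nu^2/2.
\label{eq:theta}
\end{equation}
Take the minimizing $s=O(1)$, set $f=\gamma q+s\varphi$, and let $\lambda=a$. Then $\rho\le|s|$. By \eqref{eq:swap}, we obtain an attack with $d^2=\max\{V_1,V_2\}$, where
\begin{align*}
V_1&=\norm{f-q}^2,\\
V_2&=\norm f^2-(1-r^{2T})\inner f\varphi^2+(1-a^2)s^2.
\end{align*}
For $0\le\gamma\le1$, we have $V_1-V_2=(1-2\gamma)\norm q^2+O(1)$. Some $\gamma=1/2+O(1/T)$ thus makes $V_1=V_2$. Adding them and using \eqref{eq:theta} gives $4d^2=\norm q^2-\theta\nu^2+O(1/T)$. By \eqref{eq:vertex}, $\Lambda_T\ge\theta\Delta-O(1/T)$.

\emph{Drift $a>2$.} The disturbance can trigger exponential growth almost for free. Let $q_\perp=q-\nu\varphi$ and
\[
v=-q_\perp/(1+a)\pm a^{-T/2}(1,0,\ldots,0).
\]
One of the signs gives $|x_T|\ge a^{T/2-1}$. Solving the dynamics backward shows that $y=Y\varphi+y'$, with $|Y|\ge a^{T/2-1}$ and $\norm{y'}=O(\sqrt T)$. Take $\lambda=r-r\nu/Y$. Since $x=r(y-f)$, the relations
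\[
x-\lambda y=-q_\perp/(1+a),\qquad ax/Y=\varphi
\]
hold up to errors of norm $O(\sqrt T a^{-T/2})$. The second shows that $\rho=\operatorname{dist}(f,\operatorname{span}\{x,q\})$ is equally small. Hence $(1+a)^2d(q)^2\le\norm{q_\perp}^2+O(Ta^{-T/2})$, and \eqref{eq:vertex} gives $\Lambda_T\ge\Delta-O(Ta^{-T/2})$.

\section{Experiments That Meet the Lower Bounds}
The experiments in this section are binary. To bound their loss, it suffices to consider attacks with $(1+M)d\le\sqrt T$, which we call \emph{relevant}.

\subsection{A certificate governed by two numbers}
Write $D_\lambda(\omega)=1+\lambda^2-2\lambda\cos\omega$. We use the following result of \cite[Appendix, in particular (21)]{pd}. For each $r_0\in[0,1)$ there are a probability measure $\mu$ on frequencies and $\kappa>0$ such that
\begin{equation}
\psi(\lambda):=\int\frac{D_{r_0}}{D_\lambda}\,d\mu-1\le-\kappa(\lambda-r_0)^2,\quad|\lambda|<1.
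\label{eq:mu}
\end{equation}
Moreover, there are periodic binary inputs whose correlations converge, at each lag $j$, to $\int\cos(j\omega)\,d\mu$.

Call a sequence of binary inputs, one for each $T$, \emph{balanced at $r_0$} if $T^{-1}\sum_kq_kq_{k+j}$ has this limit for every $j$. A diagonal choice of periodic prefixes gives such a sequence. Inserting or changing $o(T)$ signs preserves balance.

For a balanced sequence and $r\to r_0$, consider
\begin{align*}
\Psi(\lambda)&=\norm{q+(\lambda-r)z(\lambda)}^2-T\\
&=2(\lambda-r)R(\lambda)+(\lambda-r)^2\norm{z(\lambda)}^2 .
\end{align*}
The vector in the first line is $(I-rS)(I-\lambda S)^{-1}q$, so $\Psi/T\to\psi$ on $(-1,1)$. The polynomials $\Psi/T$ are uniformly bounded on compact subsets of the complex unit disk. Their derivatives therefore converge locally uniformly too. By \eqref{eq:mu} and $\psi(r_0)=0$, we have $\psi'(r_0)=0$ and $\psi''(r_0)\le-2\kappa$. Taking $r=r_0$ gives
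\begin{equation}
R(r_0)=o(T),\qquad R'(r_0)<0\ \text{ for large }T.
\label{eq:balanced}
\end{equation}

\begin{lemma}[A finite-horizon certificate]
\label{lem:cert}
Let $q$ be balanced at $r_0<1$. Allow the drift to depend on $T$, with $r\to r_0$. Let $\sigma=\sigma_T$ be bounded, with $\sigma=0$ if $a<1$, and put $B=P(r)+\sigma r^T$. There is $c>0$ such that, for large $T$, every relevant attack satisfies
\begin{equation}
T-(1+M)^2d^2\le B^2/\norm{\ell_r}^2+2\Gamma t-cTt^2,
\label{eq:cert}
\end{equation}
where $t=\lambda-r$. The number $\Gamma=\Gamma(\sigma)$ is independent of the attack, and
\begin{align}
\Gamma(\sigma)&=m(R(r)+\sigma A(r))+O(|B|),\label{eq:g1}\\
\Gamma(\sigma)&=\Gamma(0)+m\sigma A(r)+O(Tr^{T-1}).\label{eq:g2}
\end{align}
In particular,
\begin{equation}
\Lambda(q)\le B^2/\norm{\ell_r}^2+\Gamma^2/(cT).
\label{eq:two}
\end{equation}
\end{lemma}
\Proof Take $h\in\R^T$, with $h_0=0$ if $a<1$, and put $\tilde q=S^\top h-\lambda h$. Since $I-aS$ and $S-\lambda I$ commute,
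\[
\inner q{\tilde q}=\inner{x-\lambda y}{h-aS^\top h}-\inner v{\tilde q}.
\]
Also $\norm{h-aS^\top h}=M\norm{S^\top h-rh}=M\norm{\tilde q+th}$; for $a<1$ this uses $\norm{S^\top h}=\norm h$. Thus $\inner q{\tilde q}\le d(\norm{\tilde q}+M\norm{\tilde q+th})$. Young's inequality gives
\[
2\inner q{\tilde q}\le(1+M)^2d^2+(1-m)\norm{\tilde q}^2+m\norm{\tilde q+th}^2.
\]
As $\norm q^2=T$, this is
\begin{multline}
T-(1+M)^2d^2\le\norm{q-\tilde q}^2\\
+m\bigl(\norm{\tilde q+th}^2-\norm{\tilde q}^2\bigr).
\label{eq:dual}
\end{multline}

We first confine $\lambda$ to a neighborhood of $r_0$. Fix a small $\epsilon_0>0$ and use $h=z(\lambda')$, where $\lambda'=(1-\epsilon_0)\lambda$. By \eqref{eq:mu}, $\int D_{\lambda'}^{-1}d\mu\le(1-r_0)^{-2}$. For large $T$ it follows that $\norm h\le C\sqrt T$ and $\norm{q-\tilde q}\le C\epsilon_0\sqrt T$, with $C$ independent of $\epsilon_0$ and $\lambda$. Moreover, $\norm{\tilde q+th}^2=T+\Psi(\lambda')+o(T)$. For a relevant attack, \eqref{eq:dual} therefore gives
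\[
0\le O(\epsilon_0)-m\kappa(\lambda'-r_0)^2+o(1).
\]
Since $\epsilon_0$ is arbitrary, $\lambda\to r_0$ uniformly over relevant attacks.

Near $r_0$, choose instead
\[
\tilde q=q-\frac{P(\lambda)+\sigma\lambda^T}{\norm{\ell_\lambda}^2}\,\ell_\lambda,
\qquad h=Z_\lambda\tilde q+\sigma(\lambda^k)_k .
\]
The trajectory $h$ starts at $\sigma$ and ends at $\inner{\tilde q}{\ell_\lambda}+\sigma\lambda^T=0$. Hence $\tilde q=S^\top h-\lambda h$, as required. The right side of \eqref{eq:dual} becomes
\[
\Phi(\lambda)=\frac{(P(\lambda)+\sigma\lambda^T)^2}{\norm{\ell_\lambda}^2}
+m\bigl(2t\inner{\tilde q}h+t^2\norm h^2\bigr).
\]
Extend these expressions analytically, noting that $\sum_{j<T}\lambda^{2j}$ has no zero in the unit disk. On compact subsets of that disk, the vectors $\tilde q-q$ and $h-z(\lambda)$ have bounded $1$-norms, and $q,z(\lambda)$ have bounded entries. So $\Phi-m\Psi$ is bounded independently of $T$, and so are its first two derivatives. It follows that $\Phi''\le-2cT$ on a fixed real neighborhood of $r_0$.

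Taylor's theorem proves \eqref{eq:cert} with $\Gamma=\Phi'(r)/2$. At $\lambda=r$, the first term of $\Phi$ has derivative $O(|B|)$, and $\inner{\tilde q}h=R(r)+\sigma A(r)+O(|B|)$. This proves \eqref{eq:g1}. For \eqref{eq:g2}, note that $\tilde q$ and the first term of $\Phi$ depend on $\sigma$ only through $\sigma\lambda^T$, and that $\inner{\ell_r}{(r^k)_k}=Tr^{T-1}$. Maximizing over $t$ gives \eqref{eq:two}. \Endproof

\subsection{Adjusting the two numbers with signs}
Fix $r<1$ and integers $L=L_T$ with $\sqrt T\le L=o(T)$.

To control $P(r)=\sum_jq_{T-1-j}r^j$, set $q_{T-1}=1$. For $j=1,\ldots,L-1$, give $q_{T-1-j}$ the sign opposite to the sum accumulated so far, breaking ties arbitrarily. If $r<1/2$, all these signs are negative. If $r\ge1/2$, induction bounds the modulus of the sum of $j$ terms by $r^j/(1-r)$. In both cases, this \emph{greedy tail} ensures
\begin{equation}
|P(r)|\le p_r+2r^L/(1-r),
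\label{eq:tail}
\end{equation}
whatever the earlier inputs are.

\begin{lemma}[Coarse tuning]
\label{lem:coarse}
Prescribe an initial and a final word, each of length at most $2L$, with entries in $\{-1,0,1\}$. The other entries can be chosen binary so that $R(r)=O(1)$, and so that any replacement of the zeros by signs gives a sequence balanced at $r$.
\end{lemma}
\Proof Under concatenation of words, $R(r)$ is additive up to $(1-r)^{-2}$ per junction. Take a balanced sequence, and let $G_T$ be the largest $|R(r)|$ among its members of length at most $T$. By \eqref{eq:balanced}, $G_T=o(T)$. Choose $J=o(T)$ with $J/(L+G_T)\to\infty$.

Between the prescribed words, place a segment of length $J$ and the member of the balanced sequence that fills the remaining space. An alternating segment gives $R(r)=-J/(1+r)+o(J)$. A constant segment gives $R(r)=J/(1-r)+o(J)$. Pass from one to the other by flipping one sign at a time. Each flip changes $R(r)$ by at most $4/(1-r)$, so some intermediate segment works. \Endproof

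\begin{lemma}[Exponential tuning]
\label{lem:fine}
For $0<r<1$ there is $c=c(r)>0$ with the following property. Suppose $q\in[-1,1]^T$ vanishes on $n$ consecutive positions and $|R(r)|\le C_0$. If $n\ge n_0(r,C_0)$, these positions can be filled with signs so that $|R(r)|\le e^{-cn}$.
\end{lemma}

The Appendix proves this by the probabilistic method. The resulting input is a fixed word.

\subsection{Exponential accuracy for $a\ge1/2$, $a\ne1$}
For $1/2\le a<1$, prescribe a final word consisting of $L$ zeros followed by the greedy tail. Lemmas~\ref{lem:coarse} and~\ref{lem:fine} give balanced inputs with $|P(r)|+|R(r)|=O(e^{-cL})$. Apply \eqref{eq:g1} and \eqref{eq:two} with $\sigma=0$.

For $a>1$, prescribe $L$ initial ones and the greedy tail, and apply Lemma~\ref{lem:coarse}. Then $A(r)\ge1$ for large $T$, and $\Gamma(0)=O(1)$ by \eqref{eq:g1}. The bounded choice $\sigma=-\Gamma(0)/(mA(r))$ gives $\Gamma=O(Tr^{T-1})$ by \eqref{eq:g2}. Now apply \eqref{eq:two} and \eqref{eq:tail}.

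In both cases,
\begin{equation}
\Lambda_T\le\Delta+O(e^{-cL})
\label{eq:anyL}
\end{equation}
for \emph{every} admissible sequence $L$, with $c>0$ depending only on $a$. This implies a remainder $O(e^{-c'T})$ for some $c'>0$. Otherwise $\Lambda_T-\Delta\ge e^{-s_T}$ along a subsequence, with $0<s_T=o(T)$. An admissible $L$ with $L/s_T\to\infty$ on that subsequence would contradict \eqref{eq:anyL}.

\subsection{The exact constant for $a<1/2$}
Here the residual $\rho$ in Lemma~\ref{lem:test} matters. Use the greedy tail and Lemma~\ref{lem:coarse}. By \eqref{eq:cert}, every relevant attack has $t=\lambda-a=O(T^{-1/2})$. Put
\[
g=f-q/2,\quad s=\inner g\varphi,\quad Z=Z_a,\quad \bar z=(Z+Z^\top)q .
\]
Then $x=Zf$. Adding the two constraints on an attack and using \eqref{eq:swap} gives
\begin{multline}
2d^2-T/2\ge2\norm g^2-2t\inner fx+t^2\norm x^2\\
+(1-\lambda^2)(\rho^2-x_T^2).
\label{eq:sum}
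\end{multline}
In this expression,
\begin{align*}
2\inner fx&=R(a)/2+\inner g{\bar z}+2\inner g{Zg},\\
(1-\lambda^2)x_T^2&=(1+o(1))(\nu/2+s)^2 .
\end{align*}
Since $\norm{\bar z}=O(\sqrt T)$ and $|s|\le\norm g$, we obtain $0\ge(1-o(1))\norm g^2-O(1+\norm g)$. Thus $\norm g=O(1)$.

The vectors $x=Zq/2+Zg$ and $q$ have norms of exact order $\sqrt T$ and inner product $O(\sqrt T)$. Their inner products with $\varphi$ are bounded. The projection of $\varphi$ on their span therefore tends to zero, so $\rho=\operatorname{dist}(g,\operatorname{span}\{x,q\})\ge|s|-o(1)$.

Write $g=s\varphi+g_\perp$ and note that $\inner\varphi{\bar z}=O(1)$. Up to $o(1)$, the right side of \eqref{eq:sum} is at least the braced expression in \eqref{eq:theta} plus
\[
2\norm{g_\perp}^2-t\inner{g_\perp}{\bar z}+\frac{t^2}4\norm{Zq}^2
\ge\frac{t^2}8\bigl(2\norm{Zq}^2-\norm{\bar z}^2\bigr).
\]
Both $\norm{Zq}^2$ and $\norm{Z^\top q}^2$ equal $(1-a^2)^{-1}\sum_{i,k}a^{|i-k|}q_iq_k+O(1)$. Also $\inner{Zq}{Z^\top q}=R'(a)$. The last bound is therefore $-t^2R'(a)/4+o(1)$, which is at least $-o(1)$ by \eqref{eq:balanced}. Hence $\Lambda(q)\le\theta\nu^2+o(1)=\theta\Delta+o(1)$.

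\subsection{Unit drift: one switch}
Let $q_k=1$ for $k<\lfloor T/2\rfloor$ and $q_k=-1$ afterward. Its scaling limit $q_*$ equals $1$ on $(0,1/2)$ and $-1$ on $(1/2,1)$. The following inequality is proved in the Appendix.

\begin{lemma}[A continuum inequality]
\label{lem:cont}
If $\tau>0$, $Y\in H^1(0,1)$, and $Y(0)=0$, then
\[
\int_0^1(Y'-q_*)^2+\int_0^1(Y'-\tau Y)^2>\frac12 .
\]
\end{lemma}

Now put $t=1-\lambda\ge0$ and $\tau=tT$. A relevant attack has $\norm{f-q}\le\sqrt T/2$ and $\norm{f-ty}\le\sqrt T/2$. We claim that $\tau\to0$ uniformly over such attacks.

If not, take a sequence with $\tau$ bounded away from zero, and interpolate the points $(k/T,x_k/T)$ linearly. The first constraint bounds these functions in $H^1$. A subsequence converges weakly and uniformly to some $Y$ with $\int(Y'-q_*)^2\le1/4$, so $Y\ne0$. The second constraint then bounds $\tau$, and we may assume that it converges to a positive limit. By weak lower semicontinuity, both integrals in Lemma~\ref{lem:cont} are at most $1/4$, a contradiction.

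With $g=f-q/2$, the two attack constraints give
\[
2d^2-T/2\ge2\norm g^2-t(x_T^2+\norm f^2)+t^2\norm y^2.
\]
The noiseless response has $\norm\eta^2\sim T^3/12$, and
\begin{gather*}
x_T^2\le\tfrac12+2T\norm g^2,\qquad
\norm y^2\ge\tfrac14\norm\eta^2-T\norm\eta\norm g,\\
\norm f^2\le T/4+\sqrt T\norm g+\norm g^2 .
\end{gather*}
For large $T$, the terms involving $g$ sum to at least
\[
\norm g^2-t(\sqrt T+\tau\norm\eta)\norm g\ge-o(t^2T^3).
\]
Consequently,
\begin{align*}
2d^2-T/2&\ge-t(T+2)/4+(1-o(1))t^2T^3/48\\
&\ge-(3+o(1))/(4T).
\end{align*}
Thus $\Lambda(q)\le(3+o(1))/(2T)$, and Theorem~\ref{thm:main} is proved.

\section{Lossless Experiments and Arithmetic Obstructions}
\label{sec:arith}
It remains to ask whether an exponentially small loss can be improved further. Let $\mathcal E$ be the set of drifts for which $\Lambda_T=0$ at some $T$. For these drifts, one length serves all $\eps<\eps^\star$. This is compatible with the failure at $\eps=\eps^\star$ proved in \cite{pd}.

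\begin{theorem}[How small the loss can be]
\label{thm:arith}
The following statements hold.
\begin{enumerate}
\item For each $|a|<1$, there is $C$ such that $\Lambda_T\ge T^{-CT}$ for all $T\ge1$.
\item The set $\mathcal E$ consists of algebraic integers with $|a|>1$ and contains $\pm2$. Its set of accumulation points is exactly $\{a:1\le|a|\le2\}$.
\item There is a set $\mathcal N\supset\mathcal E$ of Hausdorff dimension zero such that, for each $a\notin\mathcal N$, some $C$ gives $\Lambda_T\ge e^{-CT}$ for all $T\ge1$.
\end{enumerate}
\end{theorem}
\Proof At $T=1$ we have $x=0$, so $\Lambda_1=1$. Assume $T\ge2$ and $\Lambda_T<1$. For binary $q$, let $C_j=\sum_kq_kq_{k+j}$ and
\begin{equation}
W(\lambda):=\sum_{j=0}^{T-1}C_j\lambda^{T-1-j}
=A(\lambda)P(\lambda)-\lambda^TR(\lambda).
\label{eq:W}
\end{equation}
When $a\ge1$, we have $W(r)=r^{T-1}(T+aR(a))$.

By Lemma~\ref{lem:prop}, rounding any input to signs changes it by at most $T-Q^2\le\Lambda(q)$ in $1$-norm. Apply the two formulas in that lemma, round, and let $\Lambda(q)\to\Lambda_T$. There are finitely many binary inputs, so one of them satisfies
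\begin{equation}
\begin{aligned}
|P(a)|+|R(a)|&\le C\sqrt{T\Lambda_T},&&a<1,\\
|W(r)|&\le CT^{3/2}\sqrt{\Lambda_T},&&a\ge1.
\end{aligned}
\label{eq:round}
\end{equation}

\emph{Stable plants.} For a binary input, the integer polynomials $P$ and $R$ are coprime. Indeed, a common irreducible factor would have leading and constant coefficients $\pm1$, because $P$ does. It would therefore have a complex root $\zeta$ with $|\zeta|\ge1$. Summing $|z_{k+1}|^2=|\zeta z_k+q_k|^2$ along the response with drift $\zeta$ gives
\[
(1-|\zeta|^2)\sum_{k<T}|z_k|^2+|P(\zeta)|^2=T+2\operatorname{Re}(\zeta R(\zeta)).
\]
The left side would be nonpositive and the right side would be $T$, which is impossible.

The resultant of $P$ and $R$ is thus a nonzero integer. It equals $F_1P+F_2R$, where $F_1,F_2$ have degree below $T$ and their coefficients are minors of the Sylvester matrix. Hadamard's inequality bounds these minors by $T^{3T}$. Hence $|P(a)|+|R(a)|\ge T^{-3T-1}$, and \eqref{eq:round} proves part~1.

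\emph{Restrictions on $\mathcal E$.} If $a\ge1$ and $\Lambda_T=0$, then $W(r)=0$ for some binary input. Since $C_{T-1}=\pm1$, the drift is an algebraic integer. It is not $1$, because $W(1)=(T+P(1)^2)/2$. For $r\le r_1<1/2$, \eqref{eq:W} gives $|W(r)|\ge p_{r_1}^2-2T2^{-T}$, which is positive for large $T$. So $\mathcal E$ has only finitely many points with $a\ge1/r_1$.

\emph{Density.} Every open interval $I\subset(1/2,1)$ contains a sign change of some polynomial with coefficients $\pm1$. Otherwise the greedy rule would select the same infinite sign sequence for all $r\in I$ outside a countable set. The resulting nonzero power series would vanish at all those points.

Let $P_0$ be such a polynomial, with $n$ coefficients and a sign change at $r_0\in I$. Take $L=\lceil\sqrt T\rceil$. Prescribe $L$ initial ones, and let $q_{T-1},\ldots,q_{T-L}$ repeat the coefficients of $P_0$. Lemma~\ref{lem:coarse} gives inputs balanced at $r_0$ with $R(r_0)=O(1)$. Near $r_0$ and for large $T$, we have $A\ge1$, $|R|+|R'|=O(T)$, and
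\[
P(\lambda)=P_0(\lambda)/(1-\lambda^n)+O(e^{-c\sqrt T}).
\]
The values $P_0(r_0\pm1/T)$ have opposite signs and are only polynomially small. By \eqref{eq:W}, $W$ has a root $r$ with $|r-r_0|\le1/T$. In particular, $R(r)=O(1)$.

Apply Lemma~\ref{lem:cert} with $a=1/r$ and $\sigma=-R(r)/A(r)$. Then $B=W(r)/A(r)=0$, and $\Gamma=0$ by \eqref{eq:g1}. Thus $\Lambda(q)=0$ for large $T$, with $r\in I$. This proves that $\mathcal E$ is dense in $(1,2)$.

\emph{Two samples at $a=2$.} Take $q=(1,-1)$, $X=3x_1$, and $Y=3x_2$. Then $9\norm v^2=(X-3)^2+(Y-2X+3)^2$, and expansion gives
\begin{multline*}
X^4-2X^2-2Y^2=4(2-9\norm v^2)+2(Y-4X+6)^2\\
+(X-2)^2(X^2+4X-2).
\end{multline*}
If $\norm v<\sqrt2/3$, then $X>1$ and the right side is positive. Hence $\min_\lambda\norm{x-\lambda y}=x_1^2/\norm y>\sqrt2/3$. No attack has size below $\sqrt2/3$, so $\Lambda_2=0$. This completes part~2.

\emph{Typical drifts.} Each polynomial $F=P$ or $F=W$ has constant coefficient $\pm1$ and $j$th coefficient at most $j+1$ in modulus. Fix $r_1<r_2<1$. By Jensen's formula, $F$ has at most $N$ zeros $\zeta_i$ in $|\lambda|<r_2$, with $N$ independent of $T$ and $q$. Dividing out their Blaschke factors and applying Harnack's inequality gives a uniform $c>0$ with
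\[
|F(\lambda)|\ge c\prod_i|\lambda-\zeta_i|,\qquad|\lambda|\le r_1.
\]
Suppose $a\notin\mathcal E$, $r\le r_1$, and the bound in part~3 fails for every $C$. By \eqref{eq:round}, for each $H>2$ and infinitely many $T$, the point $r$ lies within $H^{-T}$ of one of at most $2N2^T$ zeros. Such points form a set of dimension at most $\log2/\log H$. Let $H\to\infty$, and take a countable union as $r_1\to1$. Finally, $\mathcal E$ is countable, and $|a|=1$ is covered by part~2 and Theorem~\ref{thm:main}. \Endproof

\begin{corollary}[The shortest successful experiment]
Let $T_\delta$ be the least length with a successful input at noise $(1-\delta)\eps^\star$. As $\delta\downarrow0$,
\[
\begin{array}{ll}
T_\delta\sim\theta\Delta/(2\delta),&|a|<1/2,\\[1mm]
T_\delta=O(\log(1/\delta)),&1/2\le|a|\le2,\ |a|\ne1,\\[1mm]
T_\delta\sim\sqrt{3/(4\delta)},&|a|=1,\\[1mm]
T_\delta\sim\Delta/(2\delta),&|a|>2,\ a\notin\mathcal E.
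\end{array}
\]
The logarithmic order is exact for $a\notin\mathcal N$. Moreover, $T_\delta$ stays bounded if and only if $a\in\mathcal E$.
\end{corollary}
\Proof By \eqref{eq:loss}, the condition $\Lambda_T/T\le2\delta-\delta^2$ is necessary for success, and its strict form is sufficient. Thus $T_\delta$ is bounded for $a\in\mathcal E$ and tends to infinity otherwise. Apply Theorems~\ref{thm:main} and~\ref{thm:arith}. \Endproof

\section{Conclusion and Future Work}
All drifts in $[-1,1]$ have the same ceiling $|b|\bar u/2$. Yet coming within a relative margin $\delta$ takes on the order of $1/\delta$ samples at $a=0.4$, at most logarithmically many at $a=0.6$, and on the order of $\delta^{-1/2}$ at $a=1$. The transitions at $1/2$ and $2$ come from the amplitude constraint. A nearly lossless input must be nearly binary, and binary inputs can cancel the terminal sum only when $r\ge1/2$.

Our estimates hold for each fixed drift and are not uniform near the transitions. We have not found the best exponential rate, and for $1/2\le|a|<1$ we prove that the tuned inputs exist without giving an efficient way to find them. We also leave open whether $\mathcal E$ has isolated points with $|a|>2$. Finite-horizon limits for individual stabilizability, adaptive inputs, and multidimensional plants are natural next questions.

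\section*{Appendix: Sign Tuning and the Continuum Inequality}
To prove Lemma~\ref{lem:fine}, fill the block with independent uniform signs $\xi_1,\ldots,\xi_n$. Let $X$ be the resulting value of $R(r)$, and let $\chi(s)=\E e^{\mathrm isX}$. Then $X$ is the sum of a uniformly bounded affine function of the signs and
\[
X_0=\sum_j\xi_j\zeta_j,\qquad \zeta_j=\sum_{i<j}r^{j-i-1}\xi_i .
\]

\emph{Low frequencies.} The terms of $X_0$ are bounded martingale differences, so $\E X_0^2=O(n)$. The identity
\[
(1-r^2)\sum_{j\le n}\zeta_j^2=n+2rX_0-\zeta_{n+1}^2
\]
shows that their average conditional variance converges in probability to $(1-r^2)^{-1}$. Bounded martingale differences with this property obey the central limit theorem \cite[Corollary~3.1]{hall}. Hence, for each fixed $s$,
\begin{equation}
\chi(s/\sqrt n)\to\exp\bigl(-s^2/(2-2r^2)\bigr).
\label{eq:clt}
\end{equation}

\emph{Decay up to exponentially large frequencies.} We show that, for some $c_0=c_0(r)>0$ and large $n$,
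\begin{equation}
|\chi(s)|\le e^{-c_0n\min\{s^2,1\}},\qquad|s|\le r^{-n/2}.
\label{eq:char}
\end{equation}
Take $s>0$ and fix an integer $k\ge2$ with $r^k\le1/5$. Let $l$ be the least positive integer congruent to $1$ modulo $k$ for which $u:=sr^{l-1}\le1/2$. Then $u\ge\min\{s,r^k/2\}$ and $l\le n/2+O(1)$.

Let $I$ be the set of multiples of $k$ in $\{1,\ldots,n\}$. For $i\in I$, put $\delta_i=\xi_i-\xi_i'$, where the $\xi_i'$ are independent copies. Apply the Cauchy--Schwarz inequality in the signs outside $I$, and then average over those signs. This gives
\[
|\chi(s)|^2\le\E\prod_{j\notin I}|\cos\Theta_j|,\qquad
\Theta_j=s\sum_{i\in I}r^{|i-j|-1}\delta_i .
\]
Keep only the factors with $j=i+l\le n$ and $i\in I$. For large $n$, there are at least $n/(3k)$ of them. In $\Theta_{i+l}$, the indices below $i$ contribute at most $2ur^k/(1-r^k)\le u/2$. The remaining part is $u\delta_i$ plus a function of the differences with larger indices.

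Reveal the differences in decreasing order of index. Since $u\le1/2$, at least one of the values $\delta_i=0,2$ puts that remaining part at distance at least $u$ from $\pi\mathbb Z$. This has conditional probability at least $1/4$. It forces $|\cos\Theta_{i+l}|\le\cos(u/2)$, whatever is revealed later. Therefore
\[
|\chi(s)|^2\le\Bigl(1-\tfrac14\bigl(1-\cos(u/2)\bigr)\Bigr)^{n/(3k)},
\]
which proves \eqref{eq:char}.

\emph{Selecting a word.} Put $\Omega=e^{c_1n}$, where $0<c_1<\min\{c_0,\frac12\log(1/r)\}$. We may assume that $X$ never vanishes. Then
\begin{align*}
I_n&:=\int_{-\Omega}^{\Omega}\Bigl(1-\frac{|s|}\Omega\Bigr)\chi(s)\,ds\\
&=\E\,\frac{2(1-\cos\Omega X)}{\Omega X^2}\le\frac4{\Omega\min X^2},
\end{align*}
where the minimum is over sign choices. By \eqref{eq:char}, the range $|s|\ge1$ contributes an exponentially small amount to $I_n$. On $|s|\le1$, \eqref{eq:clt} and dominated convergence give $\sqrt n\,I_n\to\sqrt{2\pi(1-r^2)}>0$. Hence $\min X^2=O(\sqrt n\,e^{-c_1n})$, which proves Lemma~\ref{lem:fine}. \Endproof

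\emph{The continuum inequality.} Put $k=\tau/\sqrt2$, $Y_1=Y(1/2)$, and $Y_2=Y(1)$. Half the difference between the two sides in Lemma~\ref{lem:cont} equals
\[
\int_0^1(Y'^2+k^2Y^2)-\frac k{\sqrt2}Y_2^2-2Y_1+Y_2+\frac14 .
\]
Let $\mathsf c=\coth(k/2)$ and $\mathsf s=1/\sinh(k/2)$. For fixed $Y_1,Y_2$, the integral is minimized by solving $Y''=k^2Y$ on each half interval. Its minimum is $k(2\mathsf cY_1^2-2\mathsf sY_1Y_2+\mathsf cY_2^2)$. The resulting quadratic in $(Y_1,Y_2)$ is strictly convex, since $\mathsf c^2-\sqrt2\,\mathsf c+1>0$. Its minimum is
\[
\frac14-\frac{6\mathsf c-4\mathsf s-2\sqrt2}{4k(\mathsf c^2-\sqrt2\,\mathsf c+1)}
=\frac14\Bigl(1-\frac{wN}{D\operatorname{artanh}w}\Bigr),
\]
where $w=\tanh(k/4)\in(0,1)$ and
\begin{align*}
N&=1-2\sqrt2\,w+5w^2,\\
D&=(1-\sqrt2\,w+w^2)^2+2w^2\ge\tfrac14+2w^2 .
\end{align*}
Using $\operatorname{artanh}w\ge w+w^3/3+w^5/5$ and $w^4\ge w^2-1/4$, we find
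\begin{align*}
&w^{-3}(D\operatorname{artanh}w-wN)\\
&\quad\ge\bigl(\tfrac13+\tfrac15w^2\bigr)D+1-2\sqrt2\,w+w^2\\
&\quad\ge\tfrac{59}{60}-2\sqrt2\,w+\tfrac{127}{60}w^2>0,
\end{align*}
because $59\cdot127>2\cdot60^2$. This proves Lemma~\ref{lem:cont}. \Endproof

\end{document}
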